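\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sub}{\widetilde{\mathrm{Cal}}}
\newcommand{\Chat}{\widehat{C}_{n,\alpha}}
\newcommand{\Cstar}{\widehat{C}^{\star}_{n,\alpha}}
\newcommand{\nested}{\texttt{CP-MDA-Nested}\xspace}
\newcommand{\nestedstar}{\texttt{CP-MDA-Nested}$^{\star}$\xspace}

\title{A Short Proof of Mask-Conditional Validity with Missing Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

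\begin{document}
\maketitle

\begin{abstract}
When covariates can be missing, a predictive set should cover the response whichever entries are absent. Zaffran, Josse, Romano and Dieuleveut showed that their method \nestedstar does so with probability at least $1-2\alpha$, provided that the missing pattern is independent of the features and the response. We give an elementary proof of this theorem. Number the $N$ retained calibration points modulo $N$, compare points $i$ and $j$ through the score function of point $i+j$, and count the comparisons. The argument quotes no lemma, and it covers arbitrary scores, ties, and all mask-dependent subsampling schemes at once. We also examine the hardness theorem of the same paper. Its bound is false as printed, so we give a counterexample and a short proof of a corrected bound.
\end{abstract}

\noindent\textbf{Keywords:} conformal prediction, missing values, mask-conditional validity, round-robin tournaments

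\section{Introduction}

\paragraph{Predictive sets with missing covariates.}
We wish to predict a response $Y\in\mathcal Y$ from features $X\in\mathcal X\subseteq\mathbb R^d$, some of which are hidden. The \emph{mask} $M\in\mathcal M\subseteq\{0,1\}^d$ has $M_j=1$ when $X_j$ is hidden. Let $\mathcal P$ be the set of all distributions of $(X,M,Y)$. The triples $(X^{(k)},M^{(k)},Y^{(k)})_{k=1}^{n+1}$ are i.i.d.\ with law $P\in\mathcal P$, and we write $Z^{(k)}:=(X^{(k)},Y^{(k)})$. A \emph{method} turns the first $n$ triples, and possibly a random seed $\xi$ independent of the data, into sets $\Chat(x,m)\subseteq\mathcal Y$. Membership in these sets is assumed jointly measurable in all the variables.

\paragraph{Validity on every mask.}
Some masks make prediction harder than others, so coverage on average may hide poor coverage on a given mask. The next definition rules this out.

\begin{definition}[Mask-conditional validity (MCV)]
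A method is MCV on $\mathcal Q\subseteq\mathcal P$ at level $1-\beta$ if, for all $P\in\mathcal Q$ and all $m$ with $P_M(m)>0$,
\[
\PP_{P^{\otimes(n+1)}}\left(Y^{(n+1)}\in\Chat(X^{(n+1)},m)\,\middle|\,M^{(n+1)}=m\right)\ge 1-\beta .
\]
\end{definition}

The positive result concerns the following distributions.

\begin{assumption}[Independent mask]\label{ass:ind}
$M$ is independent of $X$ (missing completely at random), and $Y$ is independent of $M$ given $X$.
\end{assumption}

Under Assumption~\ref{ass:ind}, $\PP(M=m\mid X,Y)=\PP(M=m\mid X)=\PP(M=m)$. Thus $M$ is independent of the pair $(X,Y)$.

\subsection{Background in the literature}

\citet{zaffran23} introduced MCV, together with two conformal methods based on missing data augmentation, \texttt{CP-MDA-Exact} and \nested. \citet{zaffran24} unified them into \nestedstar. Their Theorem~4.3, the guarantee announced in their abstract, states that \nestedstar is MCV at level $1-2\alpha$ under Assumption~\ref{ass:ind}. This is the main theorem reproved here. Other missingness mechanisms have since been treated, with other procedures or assumptions, by \citet{fan26} and \citet{moayedikia26}.

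The original proof reduces the method to a randomized version of the jackknife+ of \citet{barber21}. The analysis of the jackknife+ rests on a count in tournaments that goes back to \citet{landau53}. The same count underlies the recent extensions of \citet{bhattacharyya26} and \citet{gasparin26}. In these works, the method itself supplies a score function for each pair of points.

Closest to the present note is the rolling conformal prediction of \citet{cheng26}, designed for sequentially trained models. Their Theorem~1 gives $1-2\alpha$ coverage when each calibration point is compared with the test point through its own score function. After conditioning on the masks, it implies the theorem of \citet{zaffran24}, and it is the shortest earlier route that we know. They give a direct proof for i.i.d.\ data without ties, and a proof by convex ordering in general.

\subsection{Overview of the contributions (and outline)}

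The question of this note is: \textbf{how little is needed to prove that \nestedstar is MCV?}

Section~\ref{sec:main} shows that, after conditioning, one relabeling and one double count suffice. The count is Landau's, and the relabeling is the classical cyclic schedule for round-robin tournaments. What is new, to our knowledge, is to use this schedule to distribute arbitrary score functions among the pairs of calibration points. Table~\ref{tab:proofs} compares the resulting proof with the earlier ones.

Section~\ref{sec:hard} turns to the other headline result of \citet{zaffran24}, the hardness bound of their Theorem~2.3. We do not prove that statement, because it is false. We refute it, and we prove a replacement that keeps its qualitative message.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.22\linewidth}p{0.45\linewidth}p{0.23\linewidth}}
\toprule
Proof & Ingredients, besides conditioning & Scope\\
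\midrule
\citet{zaffran24}, Appendices C and D.2 & Randomized symmetric algorithms, coupling with an auxiliary leave-one-out method, exchangeable comparison matrix, quoted tournament lemma & See Remark~\ref{rem:pairs} on subsampling\\
\addlinespace
\citet{cheng26}, Section 2.1 & Probability integral transform, uniform order statistics and their means, pigeonhole principle, conditional Markov inequality, choice of a cutoff & No ties\\
\addlinespace
\citet{cheng26}, Section 2.2 & Domination in decreasing convex order, validity of p*-values up to a factor 2 & Full\\
\addlinespace
This note & A cyclic relabeling and a double count & Full\\
\bottomrule
\end{tabular}
\caption{Routes to the MCV of \nestedstar.}
\label{tab:proofs}
\end{table}

\section{Mask-conditional validity of \nestedstar}
\label{sec:main}

\subsection{Presentation of the method}

Fix $\alpha\in[0,1)$; at $\alpha=1$ the guarantee is vacuous. The seed $\xi$ gathers all the auxiliary randomness used below.

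\paragraph{Training.}
The indices $\{1,\dots,n\}$ are split, independently of the data, into a proper training set $\Tr$ and a calibration set $\Cal$. An imputation function and a predictor are fitted on $\Tr$. For $m\in\{0,1\}^d$, let $s_m(x,y)$ be the conformity score of $(x,y)$ when $x$ is masked by $m$, imputed, and passed to the predictor. We only use that $s_m$ is a measurable real function determined by the proper training data and $\xi$.

\paragraph{Subsampling.}
The user retains a subset $\Sub\subseteq\Cal$, of size $N$. As in Section~4.1.2 of \citet{zaffran24}, this choice may be random and may depend on the masks, but it may not use the features or responses of the calibration and test points. Formally, $\Sub$ is any measurable function of
\[
G:=\left(\xi,\ (M^{(k)})_{k=1}^{n+1},\ (Z^{(k)})_{k\in\Tr}\right).
\]
This is the meaning of the independence hypothesis in their Theorem~4.3, and it includes their four strategies.\footnote{The independence must hold jointly with the masks. Take six calibration points, a continuous response, the score $y$, and $15$ equiprobable masks, each naming a different pair of ranks. Retain the two points whose responses have the ranks named by the test mask. Then $\Sub$ alone is independent of the $Z^{(k)}$. Yet for $\alpha=1/3$, the mask naming the two lowest ranks has miscoverage $5/7>2\alpha$.}

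\paragraph{Prediction.}
Each retained point receives the augmented mask $\widetilde M^{(k)}:=\max(M^{(k)},M^{(n+1)})$, the maximum being coordinatewise. At the test point, \nestedstar returns
\begin{equation}\label{eq:set}
\Cstar:=\Bigl\{y\in\mathcal Y:\ \sum_{k\in\Sub}\one\bigl\{s_{\widetilde M^{(k)}}(Z^{(k)})<s_{\widetilde M^{(k)}}(X^{(n+1)},y)\bigr\}<(1-\alpha)(N+1)\Bigr\}.
\end{equation}

The earlier method \nested takes $\Sub=\Cal$ and $\mathcal Y=\mathbb R$. It requires that the $k$-th indicator in \eqref{eq:set} vanish exactly on an interval $\{y:\ell_k\le y\le u_k\}$. With $r:=\lceil(1-\alpha)(N+1)\rceil$, it returns the interval from the $r$-th largest $\ell_k$ to the $r$-th smallest $u_k$, or $\mathbb R$ if $r>N$.

\subsection{Theoretical guarantee through a round-robin schedule}

\begin{theorem}[Conditional validity; Theorem 4.3 of \citealp{zaffran24}]\label{thm:main}
Let $P$ satisfy Assumption~\ref{ass:ind}. For any score, any subsampling scheme as above, and any $m$ with $P_M(m)>0$,
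\[
\PP_{P^{\otimes(n+1)}}\left(Y^{(n+1)}\in\Cstar\,\middle|\,M^{(n+1)}=m\right)\ge 1-2\alpha .
\]
The same bound holds for \nested.
\end{theorem}

\paragraph{Idea of the proof.}
Given $G$, the test point meets $N$ opponents under $N$ fixed score functions, one for each opponent. We put every retained point in almost the same position by letting points $i$ and $j$ meet under score function number $i+j$ modulo $N$. For $N=4$ the schedule is
\[
\begin{array}{c|cccc}
 & 0&1&2&3\\ \hline
0&(0)&1&2&3\\
1&1&(2)&3&0\\
2&2&3&(0)&1\\
3&3&0&1&(2)
\end{array}
\]
Each row contains every score function once, and only the diagonal entry has no opponent. A retained point is therefore at least as likely as the test point to be outscored only a few times. On the other hand, the table is symmetric, so two points cannot both win the game between them. Hence few points can be outscored only a few times. Appendix~\ref{app:main} gives the complete proof.

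\begin{remark}[Why the test point stays out of the tournament]\label{rem:pairs}
A leave-one-out argument needs an exchangeable assignment of score functions to all pairs among the $N+1$ points. The original proof does not specify it for two calibration points. If the retained masks are i.i.d., fresh copies will do, but under general subsampling no such assignment need exist. Suppose that two points are retained, with different augmented masks $a$ and $b$. Each of the three points would have to meet one opponent under $a$ and the other under $b$, which is impossible in a triangle. The schedule above uses only $N$ points and lets each of them skip one score function. It exists for every $N$ and every list of masks.
\end{remark}

\begin{remark}[Scope of the argument]
The proof gives coverage conditionally on $G$, and it only uses that the calibration and test pairs are exchangeable given $G$. It does not recover all of Theorem~1 of \citet{cheng26}, whose score functions may depend on earlier calibration points, nor their refined miscoverage bound $(2\alpha-1/(N+1))_+$. Neither is part of Theorem~\ref{thm:main}.
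\end{remark}

\section{How hard is MCV without assumptions?}
\label{sec:hard}

Let $\Lambda$ be the Lebesgue measure, and write $\rho:=P_M(m)$. Theorem~2.3 of \citet{zaffran24} considers a method that is MCV on all of $\mathcal P$ at level $1-\alpha$. It bounds $\PP(\Lambda(\Chat(X^{(n+1)},m))=\infty)$ in regression, and $\PP(y\in\Chat(X^{(n+1)},m))$ for each label $y$ in classification. The claim is that, whenever $\rho>0$, these probabilities are at least
\begin{equation}\label{eq:printed}
1-\alpha-\Delta_{m,n},\qquad\text{where }\Delta_{m,n}:=\sqrt{2\bigl(1-(1-\rho^2/2)^{n+1}\bigr)}\le\rho\sqrt{n+1}.
\end{equation}

\subsection{A counterexample to the printed bound}

When $1/n\ll\rho\ll1/\sqrt n$, the bound \eqref{eq:printed} is close to $1-\alpha$. Yet the mask $m$ is then observed many times, and conformal prediction run separately on each mask \citep[the Mondrian construction of][]{vovk05} is informative.

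\begin{proposition}[Failure of the printed bound]\label{prop:false}
Let $\mathcal Y$ be $\mathbb R$ or $\mathbb N$, and let $\#\mathcal M\ge2$. There is a method, MCV on $\mathcal P$ at level $1-\alpha$ for all $n$ and $\alpha$, with the following property. For $\alpha=0.1$, $n=10^6-1$, the label $y=1$, and some $P$ with $\rho=10^{-4}$, the probabilities above are less than $0.013$, whereas \eqref{eq:printed} is at least $0.8$.
\end{proposition}

\begin{remark}[Origin of the error]
The tensorization lemma in Appendix~A.2 of \citet{zaffran24} replaces a Hellinger distance by the smaller total variation distance inside an upper bound. The lemma fails for $\delta_0$ and the Bernoulli law of parameter $\rho$. Their $n$-fold products are at total variation distance $1-(1-\rho)^n$, which exceeds $\rho\sqrt n$ for $n\ge2$ and small $\rho$. Our counterexample satisfies Assumption~\ref{ass:ind}, so it also contradicts the bounds of their Propositions~2.6 and~2.8 (in the latter, $\Delta_{m,n}\le 0.2$). Their Theorem~4.3 does not depend on this lemma.
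\end{remark}

\subsection{A corrected distribution-free result}

\begin{theorem}[Rare masks force large sets]\label{thm:hard}
Consider a method that is MCV on $\mathcal P$ at level $1-\alpha$, with $n\ge1$. For $P\in\mathcal P$ and $m\in\mathcal M$, set
\[
b:=\max\bigl\{(1-\alpha)(1-\rho)^n,\ 1-e\,\alpha\,(1+n\rho)\bigr\}.
\]
Then, for every $x\in\mathcal X$:
\begin{enumerate}
\item[(i)] $\PP_{P^{\otimes n}}\bigl(y\in\Chat(x,m)\bigr)\ge b$ for every $y\in\mathcal Y$;
\item[(ii)] $\PP_{P^{\otimes n}}\bigl(\Lambda(\Chat(x,m))=\infty\bigr)\ge b$ if $\mathcal Y\subseteq\mathbb R$ and $\Lambda(\mathcal Y)=\infty$.
\end{enumerate}
Both bounds also hold under $P^{\otimes(n+1)}$ with $X^{(n+1)}$ in place of $x$.
\end{theorem}

\paragraph{Reading the bound.}
The relevant quantity is the expected number $n\rho$ of training points with mask $m$. The first term of $b$ tends to $1-\alpha$ as $n\rho\to0$. It is at least $(1-\rho)^{n+1}-\alpha$, which is what \eqref{eq:printed} becomes when $\Delta_{m,n}$ is replaced by the valid total variation bound $1-(1-\rho)^{n+1}$. For small $\alpha$, the second term stays close to $1$ as long as $n\rho\ll1/\alpha$. This is the right scale, since the method of Proposition~\ref{prop:false} returns bounded sets with high probability once $n\rho\gg1/\alpha$. The condition $\Lambda(\mathcal Y)=\infty$ is clearly necessary in (ii).

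\paragraph{Idea of the proof.}
We add a small point mass at $(x,m,y)$ and consider the event that only the test point is drawn from it. Perturbing the distribution on the conditioning event is the idea of \citet{vovk12} and \citet{lei14}, which \citet{zaffran24} follow; see also \citet[Section~7.1]{duchi24} for distributions with small atoms. The factor $e$ comes from a perturbation of weight $1/(n+1)$, as in the comparison of i.i.d.\ and exchangeable prediction by \citet{vovk25}. Appendix~\ref{app:hard} gives the details.

\appendix
\section*{Appendices}

Appendix~\ref{app:main} proves the main theorem. Appendix~\ref{app:hard}, which is independent of it, proves the results of Section~\ref{sec:hard}.

\section{MCV of \nestedstar: proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Step 1: conditioning.}
We work conditionally on $G$. This fixes $\Sub$, the augmented masks and the score functions. By Assumption~\ref{ass:ind}, the pairs $Z^{(k)}$, $k\in\Cal\cup\{n+1\}$, remain i.i.d. Since $M^{(n+1)}$ is part of $G$, it suffices to show that the conditional miscoverage $p$ is at most $2\alpha$.

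If $N=0$, then $\Cstar=\mathcal Y$ and $p=0$. Otherwise, index the retained points by $\mathbb Z_N$, the integers modulo $N$. Write $Z_k$ for the pair of point $k$, $f_k$ for the score function of its augmented mask, and $Z_\star$ for the test pair. By \eqref{eq:set}, $p=\PP(R\le t)$, where
\[
R:=1+\sum_{k\in\mathbb Z_N}\one\{f_k(Z_k)\ge f_k(Z_\star)\},\qquad t:=\alpha(N+1).
\]
We may assume $t\ge1$, since otherwise $p=0$.

\paragraph{Step 2: relabeling.}
For $i\in\mathbb Z_N$, define
\[
R_i:=\sum_{j\in\mathbb Z_N}\one\{f_{i+j}(Z_j)\ge f_{i+j}(Z_i)\}
=1+\sum_{k\ne 2i}\one\{f_k(Z_{k-i})\ge f_k(Z_i)\}.
\]
The index $i$ and the indices $k-i$, $k\ne2i$, are all distinct. Hence $(Z_i,(Z_{k-i})_{k\ne2i})$ has the same law as $(Z_\star,(Z_k)_{k\ne2i})$. So $R_i$ is distributed as $R$ with the term $k=2i$ deleted, and $\PP(R_i\le t)\ge p$. The size $w$ of the set $W:=\{i:R_i\le t\}$ therefore satisfies $\EE[w]\ge Np$.

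\paragraph{Step 3: counting.}
Every pair $\{i,j\}\subseteq W$, including $i=j$, contributes at least $1$ to $\sum_{i\in W}R_i$, because $f_{i+j}=f_{j+i}$. Thus
\[
\frac{w(w+1)}2\le\sum_{i\in W}R_i\le wt .
\]
This gives $w+1\le2t$, which also holds when $w=0$. Finally,
\[
(N+1)p\le\EE[w]+1\le2t=2\alpha(N+1).
\]

As for \nested, a point $y$ outside its interval lies above at least $r$ of the $u_k$ or below at least $r$ of the $\ell_k$. The sum in \eqref{eq:set} is then at least $r$, so $y\notin\Cstar$. The interval thus contains $\Cstar$ \citep[as noted in][Remark~4.1]{zaffran24} and inherits its coverage. \qed

\section{Hardness: proofs of Section~\ref{sec:hard}}
\label{app:hard}

\subsection{The counterexample: Proposition~\ref{prop:false}}

Given a test mask $m$, let $K$ be the number of indices $k\le n$ with $M^{(k)}=m$. If $K=0$ or $\alpha(K+1)<1$, return $\mathcal Y$. Otherwise return
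\[
\Bigl\{y\in\mathcal Y:\ |y|\le\max_{k\le n,\ M^{(k)}=m}|Y^{(k)}|\Bigr\}.
\]
Under any $P\in\mathcal P$, condition on all the masks, with $M^{(n+1)}=m$. The $K+1$ responses with mask $m$ are then i.i.d. The test response is strictly the largest in absolute value with probability at most $1/(K+1)$, which is at most $\alpha$ in the second case. Hence the method is MCV on $\mathcal P$ at level $1-\alpha$.

Now take $\alpha=0.1$ and $n=10^6-1$. Let $Y=0$ almost surely, and let $M$ be independent of $X$ with $\rho=10^{-4}$. The method returns $\mathcal Y$ if $K\le8$, and $\{0\}$ otherwise. So the set has infinite measure (regression), or contains $1$ (classification), exactly when $K\le8$. The binomial variable $K$ has mean above $99$ and variance below $100$. By Chebyshev's inequality, $\PP(K\le8)\le100/91^2<0.013$. On the other hand, $\Delta_{m,n}\le\rho\sqrt{n+1}=0.1$, so \eqref{eq:printed} is at least $0.8$. \qed

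\subsection{The corrected bound: Theorem~\ref{thm:hard}}

\paragraph{Point (i).}
For $P'\in\mathcal P$ and $\varepsilon\in(0,1)$, let $Q:=(1-\varepsilon)P'+\varepsilon\,\delta_{(x,m,y)}$. As measures,
\[
Q^{\otimes(n+1)}\ge\varepsilon(1-\varepsilon)^n\,(P')^{\otimes n}\otimes\delta_{(x,m,y)} .
\]
By MCV under $Q$, the event that the test point has mask $m$ and is not covered has probability at most $\alpha\,Q_M(m)$. Therefore
\begin{equation}\label{eq:contam}
\PP_{(P')^{\otimes n}}\bigl(y\notin\Chat(x,m)\bigr)\le\frac{\alpha}{(1-\varepsilon)^n}\Bigl(1+\frac{1-\varepsilon}{\varepsilon}\,P'_M(m)\Bigr).
\end{equation}

With $P'=P$ and $\varepsilon=1/(n+1)$, the right-hand side is $\alpha(1+1/n)^n(1+n\rho)\le e\,\alpha(1+n\rho)$. This gives the second term of $b$.

The first term is zero if $\rho=1$. Otherwise take $P'=P(\,\cdot\mid M\ne m)$, so that $P'_M(m)=0$. Letting $\varepsilon\to0$ in \eqref{eq:contam} gives $\PP_{(P')^{\otimes n}}(y\in\Chat(x,m))\ge1-\alpha$. Since $P^{\otimes n}\ge(1-\rho)^n(P')^{\otimes n}$, the first term follows.

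\paragraph{Point (ii).}
Write $C:=\Chat(x,m)$ and $B_D:=\mathcal Y\cap[-D,D]$, with $D$ large enough that $\Lambda(B_D)>0$. Averaging (i) over $y\in B_D$ gives, by Fubini's theorem,
\[
b\le\EE\left[\frac{\Lambda(C\cap B_D)}{\Lambda(B_D)}\right]\le\EE\left[\min\Bigl\{1,\frac{\Lambda(C)}{\Lambda(B_D)}\Bigr\}\right].
\]
As $D\to\infty$, we have $\Lambda(B_D)\to\infty$, and the right-hand side tends to $\PP(\Lambda(C)=\infty)$ by dominated convergence.

Finally, $X^{(n+1)}$ is independent of the training data and of the seed, so both bounds can be integrated over $x\sim P_X$. \qed

\end{document}
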